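# QUADRATIC PROBLEMS WITH TWO QUADRATIC CONSTRAINTS: ACCURATE SEMIDEFINITE RELAXATIONS CAN REQUIRE SIZE POLYNOMIAL IN 1/ε

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large a semidefinite relaxation must be in order to close, up to an error $\varepsilon$, the duality gap of a quadratic problem with two fixed quadratic constraints. The relaxation may use auxiliary variables and may depend on the constraints in any way, but its feasible region must not depend on the objective. Suppose that both constraints are active at a regular point, and that their Hessians, restricted to the tangent space there, are linearly independent and have a linear combination with at least 16 eigenvalues of each sign. We prove that the size is then at least $\varepsilon^{-1/1000}$ for all small $\varepsilon$. The same bound holds for Lagrangian duals strengthened by arbitrary redundant matrix inequalities that do not depend on the objective. For the Celis–Dennis–Tapia problem, the result covers any two overlapping ellipsoids, neither containing the other, whose Hessians satisfy $\operatorname{Rank}(B-\kappa C)\ge 35$ for all real $\kappa$. This rank condition is generic in every dimension $n\ge 36$. These problems can be solved in time polynomial in $\log(1/\varepsilon)$, yet they have no such relaxation of that size.

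**Mathematics Subject Classification.** 90C20, 90C22, 90C26, 90C46.

*Keywords.* Quadratically constrained quadratic programming, CDT problem, SDO-relaxation, duality gap, extension complexity.

## 1. INTRODUCTION

We are concerned with the problem

$$
\begin{aligned}
p^*(q_1):=\inf\quad & q_1(x):=x^TAx+2a^Tx\\
\text{s.t.}\quad & q_2(x):=x^TBx+2b^Tx+\beta\le 0,\\
& q_3(x):=x^TCx+2d^Tx+\gamma\le 0,
\end{aligned}\tag{P}
$$

in which $x\in\mathbb R^n$ and $A,B,C$ are symmetric. The constraints are fixed, their feasible region is denoted by $F$, and the objective varies. When $F$ is an intersection of two ellipsoids, (P) is the Celis–Dennis–Tapia (CDT) problem [11].

With one constraint, the theory is complete. Under the Slater condition, strong duality holds and the basic semidefinite optimization (SDO) relaxation is exact. With a definiteness assumption, there is even an equivalent problem with at most two convex quadratic constraints [20]. With two constraints, a duality gap can occur. Ai and Zhang [1] characterized when it does for the CDT problem. Hamdi, Taati and Almaadeed [17] carried the convex quadratic relaxations (CQRs) of [20] over to (P) with $C\succeq0$, and found conditions that give both exactness and strong duality. They ended by asking for comparably simple relaxations that are exact more often.

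Much work has gone into closing the gap by enlarging the relaxation. Exact SDO-relaxations are known for a ball cut by a half-space [26] and for two balls [8, 21]. For two general ellipsoids, the basic relaxation has been strengthened by second-order cone cuts [9], two-variable inequalities [27], Kronecker products [2], additional variables [8] and the Lorentz separable cone [10]. In each of these constructions, the full system of constraints is determined by $F$ alone.

There were good reasons to hope that a small construction of this kind would at least be very accurate. Bienstock [6] showed that the CDT problem can be solved to accuracy $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$, so computational hardness is no obstacle. Nor would the absence of an exact formulation be one. The second-order cone is not polyhedral, but it has lifted polyhedral approximations whose size grows like $\log(1/\varepsilon)$ [5]. The logarithm is not semialgebraic, but it has similarly small semidefinite approximations [14].

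In this paper, we show that this hope fails. Under a condition on the constraints (Condition 1 below), every objective-independent SDO-relaxation with error $\varepsilon$ has size at least $\varepsilon^{-1/1000}$ once $\varepsilon$ is small. The size is therefore exponential in the number of correct digits, although the dimension and the constraints do not change. For the CDT problem, the condition holds whenever the Slater condition holds, neither constraint is redundant, and $\operatorname{Rank}(B-\kappa C)\ge35$ for all $\kappa$. We have not tried to optimize the constants.

The obstruction comes from Lagrange multipliers. We construct $m$ objectives and $m$ slices of $F$ such that the multiplier needed for objective $j$ on slice $i$ is close to $1/(1+4(i-j)^2)$. These numbers form a nonsingular matrix. On the other hand, an averaging argument shows that a relaxation of size $r$ can supply only a matrix of multipliers of rank about $r^2$.

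Section 2 defines the relaxations and duals under study. Section 3 proves the lower bound. Section 4 restates its hypothesis in terms of the data and compares the result with earlier work.

**Notations.** We write $\mathbb S^r$ for the real symmetric $r\times r$ matrices and $\mathbb S^r_+$ for the positive semidefinite ones. For matrices of equal shape, $X\bullet Y:=\operatorname{trace}(X^TY)$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices, and $\|q_1\|:=\|A\|+\|a\|$. An *objective* always means a function $q_1$ for which $p^*(q_1)$ is finite.

## 2. SEMIDEFINITE RELAXATIONS AND GENERALIZED LAGRANGIAN DUALS

We use the general notion of a relaxation found in [18, 23].

**Definition 2.1.** An *SDO-relaxation of $F$ of size $r$* consists of

- a set $\mathcal R$ that is the intersection of $\mathbb S^r_+$ with an affine subspace,
- a map $P:F\to\mathcal R$, and
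- for every objective $q_1$, an affine function $L_{q_1}$ with $L_{q_1}(P(x))=q_1(x)$ for all $x\in F$.

It is *$\varepsilon$-accurate* if $\inf_{\mathcal R}L_{q_1}\ge p^*(q_1)-\varepsilon\|q_1\|$ for every objective $q_1$.

No regularity is required of $P$, and linear equations do not count toward the size. The usual relaxations replace $xx^T$ by a matrix variable, introduce further variables, and impose linear equations and a block diagonal linear matrix inequality. They fit the definition with $\mathcal R$ the set of values of the slack matrix, because a linear function that is bounded below on such a relaxation is an affine function of that matrix. Linear, convex quadratic and second-order cone constraints are included through their standard semidefinite representations.

The dual notion is the following.

**Definition 2.2.** A *generalized Lagrangian dual of order $r$* is an arbitrary map $P:F\to\mathbb S^r_+$. It *certifies* the lower bound $\tau$ for $q_1$ if there is $Q\in\mathbb S^r_+$ such that

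$$q_1(x)-\tau=P(x)\bullet Q\qquad\text{for all }x\in F.$$

It is *$\varepsilon$-accurate* if, for every objective $q_1$, it certifies some $\tau\ge p^*(q_1)-\varepsilon\|q_1\|$.

The ordinary Lagrangian bounds are certified by

$$P(x)=\operatorname{diag}\left(\begin{bmatrix}xx^T&x\\x^T&1\end{bmatrix},\,-q_2(x),\,-q_3(x)\right).$$

Appending blocks to $P$ amounts to dualizing redundant scalar or matrix inequalities. Multipliers that are sums of squares from a fixed finite-dimensional space of functions, polynomial or not, arise in the same way.

**Lemma 2.3.** *The map $P$ of an $\varepsilon$-accurate SDO-relaxation of size $r$ is an $\varepsilon$-accurate generalized Lagrangian dual of order $r$.*

*Proof.* This is the standard factorization argument [16, 23]. Let the columns of $V$ be an orthonormal basis of the range of a matrix of maximal rank in $\mathcal R$. Then $\mathcal R=\{VXV^T:X\in\mathcal R'\}$, where $\mathcal R'$ is an affine section of a positive semidefinite cone and contains a positive definite matrix. The number $\tau:=\inf_{\mathcal R}L_{q_1}$ is finite. Conic duality under the Slater condition gives $Q'\succeq0$ with $L_{q_1}(VXV^T)-\tau=X\bullet Q'$ on $\mathcal R'$. Hence $Q:=VQ'V^T$ certifies $\tau$. $\square$

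For bounded regions, some power of $1/\varepsilon$ always suffices.

**Lemma 2.4.** *If $F$ is compact and nonempty, it has $\varepsilon$-accurate SDO-relaxations of size $O(\varepsilon^{-n})$ as $\varepsilon\to0$.*

*Proof.* Put $Y(x):=(x,xx^T)$. Choose $k=O(\delta^{-n})$ points $x_1,\dots,x_k\in F$ such that every $Y(x)$ with $x\in F$ is entrywise within $\delta$ of some $Y(x_i)$. The polytope $\operatorname{conv}\{Y(x_i)\}+[-\delta,\delta]^{n+n^2}$ contains $Y(F)$. It has a lifted description with $k+2(n+n^2)$ linear inequalities, and it underestimates $p^*(q_1)$ by $O(\delta\|q_1\|)$. Take $\delta$ to be a small multiple of $\varepsilon$. $\square$

Our lower bound requires the following hypothesis.

**Condition 1.** There is a point $\bar x$ with $q_2(\bar x)=q_3(\bar x)=0$ at which $\nabla q_2$ and $\nabla q_3$ are linearly independent, and on the tangent space $\mathcal T:=\{\nabla q_2(\bar x),\nabla q_3(\bar x)\}^\perp$:

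1. the quadratic forms of $B$ and $C$ are linearly independent;
2. some linear combination of them has at least 16 positive and at least 16 negative eigenvalues.

## 3. THE LOWER BOUND

We first prove a lower bound for an explicit family of functions on a quadratic cone. We then locate this family inside every problem that satisfies Condition 1. We need the following classical result, a matrix version of the Fejér–Riesz theorem.

**Proposition 3.1** ([12, 19]). *Let $W(s)$ be a real symmetric matrix polynomial in one variable, of degree at most $2k$, with $W(s)\succeq0$ for all real $s$. Then $W(s)=T(s)^TT(s)$ for a real, possibly rectangular, matrix polynomial $T$ of degree at most $k$.*

The map $P$ of a relaxation may oscillate at every scale. Its integrals over parallel hyperplanes, however, are smooth for a typical direction. This property of the Radon transform is well known (see, e.g., [13]). We combine it with Proposition 3.1.

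Let $\mathbb B$ be the closed unit ball of $\mathbb R^{15}$, and let $\nu$ be the volume of the unit ball of $\mathbb R^{14}$. For a continuous function $G$ on $\mathbb B$ and a unit vector $u$, set

$$(\mathcal A_uG)(s):=\frac1\nu\int_{\{\zeta\in\mathbb B:\ u^T\zeta=s\}}G(\zeta)\,d\zeta,\qquad s\in\mathbb R.$$

This function of $s$ is continuous. For $G\equiv1$ it equals $\psi(s):=\max\{1-s^2,0\}^7$.

**Lemma 3.2.** *Let $G:\mathbb B\to\mathbb S^r_+$ be continuous with $\operatorname{trace}G\le r$. Put $S_u:=\mathcal A_uG$ and*

$$\Lambda(G,u):=r+\Big(\int_{\mathbb R}\theta^{14}\|\widehat{S_u}(\theta)\|^2\,d\theta\Big)^{1/2},$$

*where the hat denotes the Fourier transform. There is an absolute constant $c_0$ with the following properties.*

(i) *The mean of $\Lambda(G,u)^2$ over the unit sphere is at most $c_0r^2$.*

(ii) *If $\Lambda(G,u)<\infty$, there is a real matrix polynomial $T$ of degree at most 3 such that*

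$$S_u(s)\preceq T(s)^TT(s)\preceq S_u(s)+c_0\Lambda(G,u)\,s^6I\qquad\text{for all }s\in\mathbb R.$$

*Proof.* (i) Extend $G$ by zero outside $\mathbb B$. Fubini's theorem gives $\widehat{S_u}(\theta)=\widehat G(\theta u)$. By polar coordinates and Plancherel's theorem,

$$\int_{\|u\|=1}\int_{\mathbb R}\theta^{14}\|\widehat G(\theta u)\|^2\,d\theta\,du=2\int_{\mathbb R^{15}}\|\widehat G\|^2=O(r^2),$$

because $\|G\|\le\operatorname{trace}G\le r$.

(ii) We have $\|\widehat{S_u}\|\le2r$ everywhere. The Cauchy–Schwarz inequality gives

$$\int_{|\theta|\ge1}\theta^6\|\widehat{S_u}(\theta)\|\,d\theta\le\Big(\int_{|\theta|\ge1}\theta^{-2}d\theta\Big)^{1/2}\Lambda(G,u).$$

By Fourier inversion and continuity, $S_u$ is of class $C^6$ on $\mathbb R$, and $\|S_u^{(6)}\|\le D$ for some $D=O(\Lambda(G,u))$. Let $W_5$ be the Taylor polynomial of $S_u$ of degree 5 at $0$. Then

$$S_u(s)\preceq W_5(s)+Ds^6I\preceq S_u(s)+2Ds^6I\qquad\text{for all }s\in\mathbb R.$$

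Since $S_u(s)\succeq0$, Proposition 3.1 applies to the middle term. $\square$

We now define the explicit family. For $z=(z',z'')\in\mathbb R^{15}\times\mathbb R^{15}$, put

$$J(z):=\|z'\|^2-\|z''\|^2,\qquad \Gamma:=\{z:\|z'\|=\|z''\|\le1\}.$$

Let $\Omega$ be the set of pairs $\omega=(U,u)$, where $U$ is an orthogonal $15\times15$ matrix and $u\in\mathbb R^{15}$ is a unit vector. To each $\omega$ we attach the linear maps

$$\ell_\pm(z):=\tfrac12u^T(z'\pm U^Tz''),\qquad \Delta(z):=(I-uu^T)(z'-U^Tz'').$$

They satisfy

$$J(z)=4\ell_+(z)\ell_-(z)+\Delta(z)^T(z'+U^Tz'').\tag{3.1}$$

Write $U^+:=U$ and $U^-:=U(I-2uu^T)$. For $\zeta\in\mathbb B$, the points $(\zeta,U^\pm\zeta)$ lie in $\Gamma$, and

$$(\ell_+,\ell_-,\Delta)=\begin{cases}(u^T\zeta,\,0,\,0)&\text{at }(\zeta,U^+\zeta),\\(0,\,u^T\zeta,\,0)&\text{at }(\zeta,U^-\zeta).\end{cases}\tag{3.2}$$

For an integer $m\ge2$ and $i,j\in\{1,\dots,m\}$, define

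$$t:=m^{-27},\qquad\sigma:=m^{-11},\qquad g_{ij}:=\sigma\big(1+4(i-j)^2\big),\tag{3.3}$$

$$\varphi(s_1,s_2,g):=(s_1-g)^2+s_2^2-2\sigma s_2,$$

$$\Phi^\omega_{ij}(z):=\varphi\big(\ell_+(z),\ell_-(z),g_{ij}\big)+t^{-1}\|\Delta(z)\|^2.$$

To see the purpose of $\varphi$, minimize it subject to $s_1s_2=0$, for a fixed $g\ge\sigma$. With $\lambda=\sigma/g$,

$$\varphi+2\lambda s_1s_2=(s_1-g+\lambda s_2)^2+(1-\lambda^2)s_2^2.$$

So the minimum is $0$ and is attained at $(g,0)$. Stationarity at that point forces the multiplier $\lambda$ to be $\sigma/g$. The next proof extracts this multiplier from an arbitrary semidefinite factorization.

**Theorem 3.3.** *For every $K>0$ there is $m_0$ such that the following holds for $m\ge m_0$. If matrices $P_i(z),Q^\omega_j\in\mathbb S^r_+$ satisfy*

$$\big|P_i(z)\bullet Q_j^\omega-\Phi_{ij}^\omega(z)\big|\le Kt\qquad\text{for all }1\le i,j\le m,\ z\in\Gamma,\ \omega\in\Omega,\tag{3.4}$$

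*then $r^2\ge m$.*

*Proof.* Suppose that $r^2<m$. All constants implied by $O(\cdot)$ depend only on $K$.

*Step 1: continuity and scaling.* For fixed $m$, the functions $\Phi^\omega_{ij}$ have a common Lipschitz constant on $\Gamma$. Take a finite continuous partition of unity $\{\chi_k\}$ on $\Gamma$ with sufficiently small supports, and points $z_k\in\operatorname{supp}\chi_k$. Replacing $P_i(z)$ by $\sum_k\chi_k(z)P_i(z_k)$ and $K$ by $K+1$, we may assume that every $P_i$ is continuous.

We next rescale the factorization, in the spirit of [7, 23]. Let $\mathcal P$ be the convex hull of all the $P_i(z)$, which is compact. After compressing all matrices to the span of the ranges of the $P_i(z)$, which does not increase $r$, we may assume that $\mathcal P$ contains a positive definite matrix. Let $\bar P$ maximize the determinant on $\mathcal P$. The substitutions $P\mapsto\bar P^{-1/2}P\bar P^{-1/2}$ and $Q\mapsto\bar P^{1/2}Q\bar P^{1/2}$ preserve (3.4) and make $\bar P=I$. First-order optimality of $\bar P$ gives the first of the bounds

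$$\operatorname{trace}P_i(z)\le r,\qquad\operatorname{trace}Q^\omega_j=O(t^{-1}).\tag{3.5}$$

The second follows from $I\in\mathcal P$, (3.4) and $\Phi^\omega_{ij}=O(t^{-1})$.

*Step 2: choice of $\omega$.* Let $G_{i,U}(\zeta):=P_i(\zeta,U\zeta)$. Choose $U$ according to Haar measure and, independently, $u$ uniformly on the sphere. The pairs $(U^+,u)$ and $(U^-,u)$ have the same distribution. By Lemma 3.2(i), the expectation of

$$\sum_{i=1}^m\big(\Lambda(G_{i,U^+},u)^2+\Lambda(G_{i,U^-},u)^2\big)$$

is at most $2c_0mr^2\le2c_0m^2$. We fix an $\omega$ for which every $\Lambda(G_{i,U^\pm},u)$ is $O(m)$, and write $Q_j:=Q_j^\omega$.

Put $S_i^\pm:=\mathcal A_uG_{i,U^\pm}$. Integrating (3.4) and using (3.2), we get, for all real $s$,

$$\begin{aligned}S_i^+(s)\bullet Q_j&=\psi(s)(s-g_{ij})^2+O(t),\\ S_i^-(s)\bullet Q_j&=\psi(s)(g_{ij}^2-2\sigma s+s^2)+O(t).\end{aligned}\tag{3.6}$$

Moreover $S_i^+(0)=S_i^-(0)$, since $U^+$ and $U^-$ agree on $u^\perp$.

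*Step 3: a matrix of low rank.* Lemma 3.2(ii) gives cubic matrix polynomials $T_i^\pm(s)=\sum_{k=0}^3T^\pm_{i,k}s^k$ for $S_i^\pm$. Add zero rows so that they have the same shape. Then

$$(T^+_{i,0})^TT^+_{i,0}=S_i^+(0)=S_i^-(0)=(T^-_{i,0})^TT^-_{i,0}.$$

After multiplying $T_i^-$ on the left by a constant orthogonal matrix, we may therefore assume that $T^+_{i,0}=T^-_{i,0}$. None of these choices depends on $j$. Hence the $m\times m$ matrix

$$X_{ij}:=\big((T^+_{i,1})^TT^-_{i,1}\big)\bullet Q_j$$

has rank at most $r^2<m$.

*Step 4: the entries of $X$.* Fix $i,j$, and put $g:=g_{ij}$, $\rho:=m^{-7}$ and $\eta:=m^{-2}$. From (3.3),

$$m/t=\rho^{-4},\qquad \sigma\le g\le4\eta\rho,\qquad t\le\eta^2g^2.\tag{3.7}$$

Define

$$E^\pm(s):=T_i^\pm(s)Q_j^{1/2}=E_0+sE_1^\pm+s^2E_2^\pm+s^3E_3^\pm.$$

The constant term is common to both signs, and $X_{ij}=E_1^+\bullet E_1^-$. Lemma 3.2(ii), (3.5) and (3.6) give

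$$\begin{aligned}\|E^+(s)\|^2&=\psi(s)(s-g)^2+O(t+\rho^{-4}s^6),\\ \|E^-(s)\|^2&=\psi(s)(g^2-2\sigma s+s^2)+O(t+\rho^{-4}s^6).\end{aligned}\tag{3.8}$$

In particular, $\|E^\pm(s)\|=O(\rho)$ for $|s|\le\rho$. Lagrange interpolation at the four points $\pm\rho,\pm\rho/2$ yields $\|E_k^\pm\|=O(\rho^{1-k})$ for $k=1,2,3$. Consequently,

$$\|E_1^\pm\|=O(1),\qquad\|E^\pm(s)-E_0-sE_1^\pm\|=O(\eta g)\quad\text{for }|s|\le g.\tag{3.9}$$

For $|s|\le g$, the error terms in (3.8) are $O(\eta^2g^2)$ by (3.7), and $\psi(s)=1+O(\eta^2)$. The first line of (3.8) at $s=g$, together with (3.9), gives

$$\|E_0+gE_1^+\|=O(\eta g).\tag{3.10}$$

The second line at $s=\pm g$ gives $\|E^-(\pm g)\|=O(g)$ and then, by (3.9),

$$\|E_0\pm gE_1^-\|^2=2g^2\mp2\sigma g+O(\eta g^2).$$

Subtracting one of these two identities from the other, we obtain

$$E_0\bullet E_1^-=-\sigma+O(\eta g).\tag{3.11}$$

By (3.9)–(3.11),

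$$gX_{ij}=(E_0+gE_1^+)\bullet E_1^--E_0\bullet E_1^-=\sigma+O(\eta g).$$

We conclude that

$$X_{ij}=\frac1{1+4(i-j)^2}+O(m^{-2}).$$

The diagonal entries of $X$ are thus $1+O(m^{-2})$. In each row, the absolute values of the other entries sum to at most

$$2\sum_{k\ge1}\frac1{4k^2}+O(m^{-1})=\frac{\pi^2}{12}+O(m^{-1}).$$

For large $m$, the matrix $X$ is strictly diagonally dominant, hence nonsingular. This contradicts Step 3. $\square$

We can now prove the main result.

**Theorem 3.4.** *Suppose that Condition 1 holds. There is $\varepsilon_0>0$, depending only on $q_2$ and $q_3$, such that for $0<\varepsilon\le\varepsilon_0$:*

(i) *every $\varepsilon$-accurate generalized Lagrangian dual has order at least $\varepsilon^{-1/1000}$;*

(ii) *every $\varepsilon$-accurate SDO-relaxation of $F$ has size at least $\varepsilon^{-1/1000}$.*

*Proof.* By Lemma 2.3, it suffices to prove (i). Let $P$ be an $\varepsilon$-accurate dual of order $r$. Put $m:=\lfloor\varepsilon^{-1/486}\rfloor$ and define $t,\sigma$ by (3.3), so that $\varepsilon\le t^{18}$. In this proof, constants depend only on $q_2,q_3$ and on the choices made in Step 1, which do not involve $\varepsilon$ or $P$.

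*Step 1: coordinates.* Let $h_2$ be a linear combination of $q_2,q_3$ whose quadratic part has the inertia required in Condition 1. Let $h_1$ complete it to a basis of their span. Write

$$h_k(\bar x+x)=\pi_k(x)-H_k(x),\qquad k=1,2,$$

with linear forms $\pi_k$ and quadratic forms $H_k$. The forms $\pi_1,\pi_2$ are independent, and their common kernel is $\mathcal T$.

We claim that some $e_0\in\mathcal T$ satisfies $H_2(e_0)=0\ne H_1(e_0)$. Choose coordinates $(x',x'',x^\circ)$ on $\mathcal T$ in which $H_2=\|x'\|^2-\|x''\|^2$, and suppose that $H_1$ vanishes whenever $\|x'\|=\|x''\|$. Changing the signs of the three blocks separately shows that $H_1$ has no terms mixing different blocks. Taking $x'=x''=0$ shows that it does not involve $x^\circ$. Letting $x'$ and $x''$ range over unit vectors then shows that $H_1$ is a multiple of $H_2$ on $\mathcal T$. This contradicts Condition 1 and proves the claim. We rescale $h_1$ so that $H_1(e_0)=1$.

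The $H_2$-orthogonal complement of $e_0$ in $\mathcal T$ has codimension at most one, so $H_2$ has at least 15 eigenvalues of each sign on it. Hence there is an injective linear map $Z$ from $\mathbb R^{30}$ into this complement with $H_2(Zz)=J(z)$. As $J$ is nondegenerate, $e_0$ is not in the range of $Z$. Let the columns of $W$ complete $e_0$ and the columns of $Z$ to a basis of $\mathcal T$. Choose $e_1,e_2$ with $\pi_k(e_l)=\delta_{kl}$.

Introduce affine coordinates $\xi=(v,z,y_1,y_2,w)$ on $\mathbb R^n$ by

$$x=\bar x+t^3v\,e_0+t^4Zz+t^6y_1e_1+t^8y_2e_2+t^6Ww.$$

In $H_1$, every term other than $v^2$ carries at least the factor $t^7$. In $H_2$, the terms in $v^2$ and $vz$ vanish, and every term other than $J(z)$ carries at least the factor $t^9$. Therefore, on all of $\mathbb R^n$,

$$t^{-6}h_1=y_1-v^2-tR_1(\xi),\qquad t^{-8}h_2=y_2-J(z)-tR_2(\xi),\tag{3.12}$$

where $R_1,R_2$ are quadratic forms whose coefficients are bounded uniformly in $t\in(0,1]$. On $F$ we have $|q_2|+|q_3|=-(q_2+q_3)$. It follows that, for some constant $c$,

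$$|y_1-v^2|+|y_2-J(z)|\le ct\|\xi\|^2-ct^{-8}(q_2+q_3)\qquad\text{on }F.\tag{3.13}$$

*Step 2: nonnegative quadratic functions on $F$.* For $1\le j\le m$, define the affine function

$$g_j:=\sigma+4\sigma(m^2y_1-2mjv+j^2)=\sigma+4\sigma(mv-j)^2+4\sigma m^2(y_1-v^2).$$

For $\omega\in\Omega$, define the quadratic function

$$f_j^\omega:=\varphi\big(\ell_+(z),\ell_-(z),g_j\big)+\frac{\|\Delta(z)\|^2+y_2^2}{t}+(c+1)t\big(1+\|\xi\|^2\big)-ct^{-8}(q_2+q_3).$$

We show that $f_j^\omega\ge0$ on $F$. For all real $s_1,s_2,g$,

$$\begin{aligned}\varphi(s_1,s_2,g)+2|s_1s_2|&=(|s_1|+|s_2|)^2-2gs_1-2\sigma s_2+g^2\\&\ge g^2-\max\{g^2,\sigma^2\}=\min\{0,g^2-\sigma^2\}.\end{aligned}$$

Furthermore,

$$g_j^2-\sigma^2\ge2\sigma(g_j-\sigma)\ge-8\sigma^2m^2|y_1-v^2|\ge-|y_1-v^2|.$$

By (3.1) and the inequality $|y_2|\le y_2^2/t+t$,

$$2|\ell_+\ell_-|\le|J(z)|+\|\Delta\|\,\|z\|\le|y_2-J(z)|+\frac{\|\Delta\|^2+y_2^2}{t}+t\big(1+\|z\|^2\big).$$

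These three estimates give

$$\varphi(\ell_+,\ell_-,g_j)+\frac{\|\Delta\|^2+y_2^2}{t}+t\big(1+\|\xi\|^2\big)\ge-|y_1-v^2|-|y_2-J(z)|.$$

Together with (3.13), this proves that $f_j^\omega\ge0$ on $F$.

Each coordinate of $\xi$ is an affine function of $x$ with coefficients $O(t^{-8})$. Hence $f_j^\omega=q_1+\alpha$ for a constant $\alpha$ and an objective $q_1$ with $\|q_1\|=O(t^{-17})$ and $p^*(q_1)\ge-\alpha$. The dual $P$ certifies some $\tau\ge-\alpha-\varepsilon\|q_1\|$, say with the matrix $Q$. Put

$$\tilde P(x):=\operatorname{diag}(P(x),1),\qquad Q_j^\omega:=\operatorname{diag}\big(Q,\ \tau+\alpha+\varepsilon\|q_1\|\big).$$

Both matrices lie in $\mathbb S^{r+1}_+$. Since $\varepsilon\le t^{18}$,

$$\tilde P(x)\bullet Q_j^\omega=f_j^\omega(x)+\varepsilon\|q_1\|=f_j^\omega(x)+O(t)\qquad\text{for all }x\in F.\tag{3.14}$$

*Step 3: feasible points.* Given $1\le i\le m$ and $z\in\Gamma$, set $v=i/m$ and $w=0$. For small $t$, the map

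$$(y_1,y_2)\mapsto\big(v^2+tR_1(\xi),\ tR_2(\xi)\big)$$

sends the square $[-2,2]^2$ into itself. By Brouwer's theorem it has a fixed point, and there $y_1=v^2+O(t)$ and $y_2=O(t)$. Let $x_i(z)$ be the corresponding point of $\mathbb R^n$. It does not depend on $j$ or $\omega$.

Since $J(z)=0$, (3.12) gives $h_1=h_2=0$ at $x_i(z)$. So $q_2=q_3=0$ there, and $x_i(z)\in F$. At this point $g_j=g_{ij}+O(t)$, $y_2^2/t=O(t)$ and $\|\xi\|=O(1)$. Thus

$$f_j^\omega(x_i(z))=\Phi_{ij}^\omega(z)+O(t).$$

By (3.14), the matrices $P_i(z):=\tilde P(x_i(z))$ and $Q_j^\omega$ satisfy (3.4) with a constant $K$ independent of $\varepsilon$ and $P$. For small $\varepsilon$, Theorem 3.3 gives

$$(r+1)^2\ge\lfloor\varepsilon^{-1/486}\rfloor.$$

Since $972<1000$, the assertion follows. $\square$

**Remark 3.5.** The proof evaluates $P$ only at points close to $\bar x$ where both constraints are active, and the functions $f_j^\omega$ are nonnegative on all of $F$. Theorem 3.4 therefore remains true if either constraint becomes an equation. It also remains true if one adds any constraints that hold in a neighborhood of $\bar x$, such as loose bounds on the variables.

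**Remark 3.6.** Splitting $F$ in advance does not help. Let $F$ be the union of nonempty sets $F_1,\dots,F_k$ with SDO-relaxations of sizes $r_1,\dots,r_k$ and maps $P^{(1)},\dots,P^{(k)}$. Suppose that the smallest of the $k$ bounds is always at least $p^*(q_1)-\varepsilon\|q_1\|$. Assign each $x\in F$ to one set $F_l$ containing it. Let $P(x)$ be block diagonal, with $l$-th block $\operatorname{diag}(P^{(l)}(x),1)$ and all other blocks zero. The proof of Lemma 2.3, applied to each piece, shows that $P$ certifies the smallest bound. Under Condition 1, we get $\sum_l(r_l+1)\ge\varepsilon^{-1/1000}$ for $\varepsilon\le\varepsilon_0$.

## 4. CONDITIONS ON THE DATA AND THE CDT PROBLEM

Condition 1 refers to a tangent space. When the second constraint is convex, as in [17], it follows from simpler hypotheses.

**Proposition 4.1.** *Let $C\succeq0$ and $\operatorname{Rank}(C)\ge3$. Suppose that $B-\kappa C$ has at least 18 eigenvalues of each sign for some real $\kappa$, and that both constraints are active, with linearly independent gradients, at some point. Then Condition 1 holds.*

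*Proof.* The tangent space $\mathcal T$ at that point has codimension two, so $B-\kappa C$ keeps at least 16 eigenvalues of each sign on it. The form of $C$ is semidefinite on $\mathcal T$. It is nonzero there, since otherwise $C\mathcal T=\{0\}$ and $\operatorname{Rank}(C)\le2$. An indefinite form and a nonzero semidefinite form are linearly independent. $\square$

If $C$ is positive definite, the point need not be supplied.

**Theorem 4.2.** *Let $C\succ0$, and suppose that $q_2$ takes both positive and negative values on $\{x:q_3(x)=0\}$. If*

$$\operatorname{Rank}(B-\kappa C)\ge35\qquad\text{for every }\kappa\in\mathbb R,\tag{4.1}$$

*then Condition 1 holds.*

*Proof.* The hypotheses and the conclusion are invariant under affine changes of variables and positive scaling of $q_3$. We may therefore take $q_3(x)=\|x\|^2-1$.

Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $B$. Taking $\kappa=\lambda_1$ in (4.1) gives $n\ge36$. If $\lambda_{18}=\lambda_{n-17}$, then $B-\lambda_{18}I$ has rank at most 34, which is excluded. So we can choose $\kappa\in(\lambda_{18},\lambda_{n-17})$, and $B-\kappa I$ has at least 18 eigenvalues of each sign.

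Let $\Sigma$ be the set of unit vectors $x$ at which $q_2$ vanishes and the two gradients are dependent. For $x\in\Sigma$ there is $\mu$ with $Bx+b=\mu x$, and hence

$$\begin{bmatrix}B-\mu I&b\\b^T&\beta+\mu\end{bmatrix}\begin{bmatrix}x\\1\end{bmatrix}=0.$$

The determinant of this matrix has degree $n+1$ in $\mu$, so only finitely many $\mu$ occur. By (4.1), $\Sigma$ lies in finitely many affine subspaces of codimension at least 35. Removing these subspaces from the unit sphere leaves a dense connected subset. The function $q_2$ takes both signs on this subset, so it vanishes at one of its points. The gradients are independent there, and Proposition 4.1 applies. $\square$

**Corollary 4.3.** *Let $B\succeq0$ and $C\succ0$ satisfy (4.1). Suppose that the Slater condition holds and that neither constraint is redundant. Let $r(\varepsilon)$ be the least size of an $\varepsilon$-accurate SDO-relaxation of $F$. Then, for some constant $c$ and all sufficiently small $\varepsilon>0$,*

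$$\varepsilon^{-1/1000}\le r(\varepsilon)\le c\,\varepsilon^{-n}.$$

*Condition (4.1) holds, in particular, if $n\ge36$ and the generalized eigenvalues of $(B,C)$ are distinct.*

*Proof.* If $q_2\le0$ on $\{q_3=0\}$, then convexity gives $q_2\le0$ on $\{q_3\le0\}$, and the first constraint is redundant. If $q_2\ge0$ on $\{q_3=0\}$, then the convex set $\{q_2<0\}$ meets $\{q_3<0\}$ and misses its boundary. Its closure $\{q_2\le0\}$ then lies in $\{q_3\le0\}$, and the second constraint is redundant. So $q_2$ takes both signs on $\{q_3=0\}$. The bounds now follow from Theorems 4.2 and 3.4 and Lemma 2.4. Finally, distinct eigenvalues give $\operatorname{Rank}(B-\kappa C)\ge n-1$ for every $\kappa$. $\square$

**Example 4.4.** Corollary 4.3 applies to the concentric, axis-parallel ellipsoids

$$\sum_{k=1}^{36}kx_k^2\le2,\qquad\sum_{k=1}^{36}x_k^2\le1.$$

**Example 4.5.** Let $F$ be the product of two unit balls in $\mathbb R^{17}$. At a pair of unit vectors, $\mathcal T$ is a product of two 16-dimensional spaces, and $B-C$ has 16 eigenvalues of each sign on it. So Condition 1 holds. Over this region, objectives consisting of linear and bilinear terms have an exact semidefinite formulation (see [10], Sect. 3). By Theorem 3.4, allowing general quadratic terms, as in [10], Sect. 4.1, raises the required size to a power of $1/\varepsilon$.

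### 4.1. Comparison with related results from the literature

Some hypothesis such as (4.1) is needed in Corollary 4.3. If $B$ is a multiple of $C$, then $F$ is affinely equivalent to an intersection of two balls, or of a ball and a half-space, and exact relaxations exist [8, 21, 26]. Two is also the smallest number of constraints for which the phenomenon can occur, since strong duality holds for one strictly feasible constraint. It matters as well that the variables are real: for complex variables and Hermitian forms, strong duality holds for two constraints under strict feasibility [4].

The relaxations of [2, 8, 9, 10, 27] use constraints that are valid for every objective. Theorem 3.4 applies to any finite collection of such constraints fixed in advance, and to every level of the moment hierarchy. The CQRs of [17] do depend on the objective. However, every feasible point of the basic SDO-relaxation projects to a feasible point of the CQR with no larger value, so their bounds are no stronger than those of a relaxation covered here.

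Scheiderer [25] proved that some convex semialgebraic sets have no exact semidefinite representation. His method turns a smooth local section of a lift into a sum-of-squares identity, and Step 3 of the proof of Theorem 3.3 follows this idea. Exact nonrepresentability gives no rate of growth in $1/\varepsilon$, and [25] does not treat two quadratic constraints. Letting $\varepsilon\to0$ in Theorem 3.4 shows, as a by-product, that no exact relaxation exists under Condition 1.

Lee, Raghavendra and Steurer [23] proved superpolynomial lower bounds on the size of general SDO-relaxations of combinatorial problems. Recent preprints obtain exponential or nearly exponential bounds [3, 22, 24]. There are related results for separable quantum states [15, 18]. The plan of replacing a semidefinite factor by a polynomial of low degree goes back to [23], and [3] carries it out after smoothing by noise on the Boolean cube. These bounds draw their growth from the dimension. For instance, the bound of [15] stays bounded when the dimension is fixed and the error tends to zero. Theorem 3.4 concerns a single feasible region defined by two constraints. Its final contradiction comes from the rank of a matrix of Lagrange multipliers, and it uses no lower bound on sum-of-squares degree.

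## 5. CONCLUSIONS

Under Condition 1, reducing the duality gap of (P) to $\varepsilon$ for all normalized objectives requires a semidefinite relaxation, or a generalized Lagrangian dual, whose size is at least a fixed power of $1/\varepsilon$. This covers generic CDT regions in dimension $n\ge36$ that satisfy the Slater condition and have no redundant constraint. The result is asymptotic, and the exponent obtained is too small to give numerical limits at ordinary precision. It does not restrict methods that adapt their constraints to the objective, such as cutting planes or branching.

Three questions remain open here. The first is the true exponent. The second is what happens in small dimensions, or when $B-\kappa C$ has small positive rank. The third is whether every suitably normalized CDT region has relaxations whose size is polynomial in $n$ and $1/\varepsilon$ jointly.
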